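\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\Loss}{\mathop{\rm Loss}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\Ent}{\mathop{\rm Ent}\nolimits}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\G}{\mathfrak G}
\newcommand{\calE}{{\cal E}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calS}{{\cal S}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax Regret for Prediction of Packs\\ and the Order of Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When outcomes are revealed in packs of $K$, the regret of the
Aggregating Algorithm grows by the factor $K$. This paper finds how
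far the factor can be reduced when the binary items of a pack differ
from one another or their outcomes are constrained. The answer depends
on whether the experts' advice on the items is seen all at once, one
item after another, or for each item in isolation. We give an exact
formula for the minimax regret in each case. There are log-loss packs
for which the three factors are arbitrarily close to $1$, the length
of the longest increasing subsequence of the forecasts, and $K$. If at
most $s\le K/2$ outcomes in a pack are positive, the log-loss factors
are exactly $2s$, $2s$, and $K$.
\end{abstract}

\section{Introduction}

This paper is about on-line prediction with expert advice when
feedback comes in packs. On every trial the learner predicts $K$
items, and it learns their outcomes only after the last of these
predictions. It is helped by $N$ experts. Its regret is the amount by
which its cumulative loss exceeds that of the best expert.

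The problem was posed by Adamskiy, Bellotti, Dzhamtyrova, and
Kalnishkan~\cite{packs}. For an $\eta$-mixable game their Aggregating
Algorithm for Packs (AAP) has regret at most $(K/\eta)\ln N$. The
bound follows from H\"older's inequality. It is tight because nature
can fill a pack with $K$ copies of one item. They also observe that it
makes little difference to their analysis whether the advice for a
pack arrives all at once or one item after another. Indeed, AAP
predicts each item in isolation, without looking at the advice on the
rest of the pack.

Often a pack cannot consist of copies. Suppose that every month a
lender forecasts defaults on $K$ loans. The loans may belong to
different risk grades, so that the forecasts for them have different
orders of magnitude. It may also be known that only a few loans
default in a month. We ask what replaces $K$ in such situations, and
how much of the advice the learner must see to benefit.

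The table shows our answers for the logarithmic loss. Each entry is
the minimax regret divided by $\ln N$, for every $N\ge2$ and an
unbounded number of trials.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Pack & All at once & One by one & In isolation\\
\hline
unrestricted (as in \cite{packs}) & $K$ & $K$ & $K$\\
at most $s\le K/2$ positive outcomes & $2s$ & $2s$ & $K$\\
$K$ well separated grades & $\approx1$ & $\approx L$ & $\approx K$\\
\hline
\end{tabular}
\end{center}

\noindent Here $L$ is the length of the longest subsequence of items
along which the risk increases, and $\approx$ hides a factor that
tends to $1$ as the separation grows. Thus a learner who receives the
advice one by one pays almost nothing for the pack if the risky items
come first. It pays the full factor $K$ if they come last, and about
$2\sqrt K$ for a typical order. The last column shows that in these
examples no algorithm that works in isolation, as AAP does, can
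improve substantially on the bound of~\cite{packs}.

The last row is an instance of a result for arbitrary packs of smooth
binary games. Up to absolute constants, the three regrets are the
largest weights of a constant, a monotone, and an arbitrary path
through a table of curvatures.

The multiplication of regret by the delay goes back to
\cite{weinberger,joulani}. Later work refines the dependence on the
delays for curved losses \cite{qiu} and on the batch sizes for convex
losses \cite{qiao}, and allows general patterns of visible outcomes
\cite{gatmiry}. We keep the timing of the outcomes fixed and vary the
visibility of the advice. The H\"older argument was extended to
integral losses in \cite{korotin}, again with aggregation in
isolation. The closest result of which we know is that of Vovk and
Zhdanov~\cite{brier}: the Brier game has regret $\ln N$ for any number
of classes. In our terms this is a square-loss pack with one positive
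outcome, seen all at once.

Our main idea is to regard the advice that the learner has not yet
seen as a part of the outcome. Mixability can then be tested by
comparing the curvature of the Bayes risk with that of the Shannon
entropy. For ordinary games this test is known
\cite{hkw,erven,mhammedi}, and so is the optimality of the resulting
bound for every $N$ (Watkins's theorem; see the appendix of
\cite{brier}). For packs it leads to an extremal problem about a sum
of conditional projections, and most of the paper is spent on that
problem.

Section~\ref{sect_prelim} recalls the necessary facts on binary games.
Section~\ref{sect_packs} states the protocol and derives the formula
for the minimax regret. Packs of different games are treated in
Section~\ref{sect_different}, and packs with few positive outcomes in
Section~\ref{sect_sparse}.

\section{Preliminaries}
\label{sect_prelim}

\subsection{Binary Games}

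All outcomes belong to $\{0,1\}$. A {\em loss function} is a map
$\lambda:[0,1]\times\{0,1\}\to[0,+\infty]$ that is continuous in the
prediction $\gamma$ and finite for $0<\gamma<1$. For $\pi\in[0,1]$ put
$\lambda(\gamma,\pi)=\pi\lambda(\gamma,1)+(1-\pi)\lambda(\gamma,0)$,
with $0\cdot\infty=0$. We assume that $\lambda$ is {\em proper}, i.e.,
$H(\pi):=\lambda(\pi,\pi)\le\lambda(\gamma,\pi)$ for all $\gamma$ and
$\pi$, and that $H$ is twice continuously differentiable on $(0,1)$.
Let $w=-H''\ge0$. Throughout the paper
$$
v(\pi)=\pi(1-\pi)\quad\mbox{and}\quad r(\pi)=\min(\pi,1-\pi)\enspace.
$$
The logarithmic loss has $w=1/v$ and the square loss has $w=2$.

A {\em game} $\G$ consists of a loss function and a prediction space
$\Gamma=[\alpha,\beta]\subseteq[0,1]$, $\alpha<\beta$. Let $w_\G$
equal $w$ on $(\alpha,\beta)$ and $0$ elsewhere. We call $c_\G=w_\G v$
the {\em curvature} of the game. The {\em trivial game} has
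$\lambda=0$ and $\Gamma=[0,1]$.

For $0<\gamma<1$ properness gives
$\lambda(\gamma,\pi)=H(\gamma)+H'(\gamma)(\pi-\gamma)$, and hence
\begin{equation}
\label{eq_derivative}
\frac{\partial}{\partial\gamma}\lambda(\gamma,\pi)=w(\gamma)(\gamma-\pi)\enspace.
\end{equation}
The Bayes risk $H_\G(\pi)=\min_{\gamma\in\Gamma}\lambda(\gamma,\pi)$
is therefore attained at the point of $\Gamma$ nearest to $\pi$. It is
continuous on $[0,1]$ and continuously differentiable on $(0,1)$,
where $H_\G''=-w_\G$ except possibly at $\alpha$ and $\beta$.

We will use the following standard convexity property.

\begin{lemma}
\label{lem_convex}
Let $\gamma',\gamma''\in\Gamma$, $0<\theta<1$, and
$u_\omega=\theta\lambda(\gamma',\omega)+(1-\theta)\lambda(\gamma'',\omega)$.
There is $\gamma\in\Gamma$ with $\lambda(\gamma,\omega)\le u_\omega$
for $\omega=0,1$.
\end{lemma}

\begin{proof}
The two sets $\{\gamma\in\Gamma:\lambda(\gamma,\omega)\le u_\omega\}$
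are closed and non-empty. They cover $\Gamma$, since
$\lambda(\gamma,\gamma)\le\gamma u_1+(1-\gamma)u_0$ by properness. As
$\Gamma$ is connected, they intersect.
\end{proof}

\subsection{Aggregating Algorithm}

Vovk's Aggregating Algorithm (AA) \cite{vovk90,vovk98} takes a prior
distribution $p^1,\ldots,p^N$ on the experts $\calE_1,\ldots,\calE_N$
and a learning rate, which we write as $1/\mu$. On trial $t$ it forms
normalised weights $p^n_{t-1}\propto p^ne^{-\Loss_{t-1}(\calE_n)/\mu}$,
where $\Loss_t$ is the cumulative loss over $t$ trials. It then
predicts so that, whatever the outcome, its loss $\ell_t$ and the
experts' losses $\ell^n_t$ satisfy
\begin{equation}
\label{eq_mix}
\ell_t\le-\mu\ln\sum_{n=1}^Np^n_{t-1}e^{-\ell^n_t/\mu}\enspace.
\end{equation}
If a learner $\calS$ can always do this, induction gives
$e^{-\Loss_T(\calS)/\mu}\ge\sum_np^ne^{-\Loss_T(\calE_n)/\mu}$, and so
\begin{equation}
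\label{eq_AA}
\Loss_T(\calS)\le\Loss_T(\calE_n)+\mu\ln\frac1{p^n}
\end{equation}
for all $T$ and $n$. For a single binary game the best learning rate
$\eta$ is given by $1/\eta=\sup_\pi c_\G(\pi)$ \cite{hkw,erven}. We
take this as the definition of $\eta$. Thus $\eta=1$ for the
logarithmic loss and $\eta=2$ for the square loss on $[0,1]$.

\section{Prediction of Packs}
\label{sect_packs}

\subsection{Protocol}

Fix $K$; shorter packs can be padded with trivial games. A {\em pack
type} $\calP$ is a non-empty set of tuples
$(\G_1,\ldots,\G_K;\omega_1,\ldots,\omega_K)$. It lists the
combinations of games and outcomes that nature may use, and it is known
to the learner. We write $\lambda_k,\Gamma_k,w_k,c_k,\eta_k$ for the
objects associated with $\G_k$; in particular, $w_k=w_{\G_k}$.

The {\em card} of item $k$ is $x_k=(\G_k,\gamma^1_k,\ldots,\gamma^N_k)$,
where $\gamma^n_k\in\Gamma_k$ is the prediction of $\calE_n$. Access to
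the cards is described by a reflexive and transitive relation $\preceq$
on $\{1,\ldots,K\}$. Here $k\preceq l$ means that card $k$ is visible
when item $l$ is predicted.

\begin{protocol}~
{\tt
\label{prot}
\begin{tabbing}
\quad\=\quad\=\quad\=\quad\kill
FOR $t=1,2,\ldots$\\
\>\> nature and the experts choose cards $x_1,\ldots,x_K$\\
\>\> for each $l$ the learner outputs $\gamma_l\in\Gamma_l$, using only\\
\>\>\> past trials and the cards $x_k$ with $k\preceq l$\\
\>\> all cards and outcomes $\omega_1,\ldots,\omega_K$ are revealed,\\
\>\>\> where $(\G_1,\ldots,\G_K;\omega_1,\ldots,\omega_K)\in\calP$\\
\>\> the learner suffers $\sum_k\lambda_k(\gamma_k,\omega_k)$\\
\>\> expert $\calE_n$ suffers $\sum_k\lambda_k(\gamma^n_k,\omega_k)$\\
ENDFOR
\end{tabbing}
}
\end{protocol}

Three relations are of special interest. The advice is seen {\em all at
once} if $k\preceq l$ for all $k$ and $l$. It is seen {\em one by one}
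if $\preceq$ is $\le$, and {\em in isolation} if $\preceq$ is equality.
All the variants of AAP in \cite{packs}, as well as the Parallel Copies
algorithm described there, work in isolation.

The {\em minimax regret} $R(N)$ is the infimum of those $R$ for which
some strategy $\calS$ guarantees
$\Loss_T(\calS)\le\Loss_T(\calE_n)+R$ for all $T\ge0$ and all
$n\le N$.

\subsection{Mixability}

A {\em model} consists of a finite set $Z$, a strictly positive
distribution $P$ on $Z$, a map $Z\to\calP$, and algebras
$\calF_1,\ldots,\calF_K$ of subsets of $Z$. The map makes $\G_k$ and
$\omega_k$ random. We require that $\G_k$ is $\calF_k$-measurable and
that $\calF_k\subseteq\calF_l$ whenever $k\preceq l$. Let
$a_k=P(\omega_k=1\mid\calF_k)$. For $f:Z\to\mathbb R$ put
$\|f\|^2=\E f^2$ and
$$
Q_P(f)=\sum_{k=1}^K\E\left[w_k(a_k)\Cov(f,\omega_k\mid\calF_k)^2\right]\enspace.
$$
Define
$$
\kappa=\sup\frac{Q_P(f)}{\|f\|^2}\enspace,
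$$
where the supremum is over all models and all $f\ne0$. For the three
special relations we write $\kappa_{\rm all}$, $\kappa_{\rm one}$, and
$\kappa_{\rm iso}$. The definition gives
$\kappa_{\rm all}\le\kappa_{\rm one}\le\kappa_{\rm iso}$. We will show
that $1/\kappa$ is the best learning rate for Protocol~\ref{prot}.

A {\em rule} in a model is a choice of $\calF_k$-measurable predictions
$\gamma_k\in\Gamma_k$, $k=1,\ldots,K$. Keep everything in the model
fixed except the distribution. The least expected loss of a rule under
$P$ is
$$
\Phi(P)=\sum_{k=1}^K\sum_AP(A)\,H_{\G_k(A)}\bigl(P(\omega_k=1\mid A)\bigr)\enspace,
$$
where $A$ ranges over the atoms of $\calF_k$ of positive probability.
This function is continuous on the whole simplex of distributions on
$Z$. Let $\Ent$ be the Shannon entropy.

\begin{lemma}
\label{lem_hessian}
Let $P_u=P+uD$ be strictly positive distributions for $u$ in an open
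interval. For every $\mu$ the function $\Phi(P_u)-\mu\Ent(P_u)$ is
continuously differentiable in $u$. Except at finitely many points, its
second derivative is
$$
\mu\,\E_{P_u}(D/P_u)^2-Q_{P_u}(D/P_u)\enspace.
$$
\end{lemma}

\begin{proof}
The second derivative of $\Ent(P_u)$ is $-\sum_zD(z)^2/P_u(z)$. Take an
atom $A$ of $\calF_k$ and let $m=P_u(A)$ and $a=P_u(\omega_k=1\mid A)$.
Both $m$ and $ma$ are affine in $u$. Hence $2m'a'+ma''=0$ and
$$
a'=\frac1m\sum_{z\in A}D(z)(\omega_k(z)-a)=\Cov_{P_u}(D/P_u,\omega_k\mid A)\enspace.
$$
If $a$ is constant, then $mH_{\G_k}(a)$ is affine and the covariance
vanishes. Otherwise $a$ is strictly monotone with values in $(0,1)$,
and it passes each endpoint of $\Gamma_k$ at most once. At all other
points $(mH_{\G_k}(a))''=-m\,w_k(a)(a')^2$. It remains to sum over $A$
and $k$.
\end{proof}

\begin{lemma}
\label{lem_upper}
If $\mu>0$ and $\mu\ge\kappa$, the learner in Protocol~\ref{prot} can
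ensure (\ref{eq_mix}) for any weights, and thus can guarantee
(\ref{eq_AA}).
\end{lemma}

\begin{proof}
Denote the current weights by $p^n$. Let $z$ range over the permitted
combinations of $K$ cards and $K$ outcomes. Let $\ell^n(z)$ be the loss
of $\calE_n$ on the pack and $g(z)=-\mu\ln\sum_np^ne^{-\ell^n(z)/\mu}$.
We must assign a prediction to each item and each value of the cards
visible from it, so that the loss is at most $g(z)$ for every $z$. The
assignments form a product of compact intervals, and each $z$ imposes a
closed condition. So it suffices to treat a finite set $Z$ of
combinations with $g(z)<\infty$.

Let $\calF_l$ be generated on $Z$ by the cards $x_k$, $k\preceq l$.
Every strictly positive distribution on $Z$ now gives a model. By
Lemma~\ref{lem_hessian} and continuity, $\Phi-\mu\Ent$ is convex on the
simplex.

Take any distribution $P$ on $Z$. Put
$q_n(z)=p^ne^{(g(z)-\ell^n(z))/\mu}$, so that $\sum_nq_n(z)=1$. Let
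$\bar q_n=\E_Pq_n$ and $P_n=q_nP/\bar q_n$, omitting the indices with
$\bar q_n=0$. Then $P=\sum_n\bar q_nP_n$. Averaging the identity
$g=\ell^n+\mu\ln(q_n/p^n)$ with the weights $P(z)q_n(z)$ gives
$$
\E_Pg=\sum_n\bar q_n\E_{P_n}\ell^n+\mu\sum_n\bar q_n\ln\frac{\bar q_n}{p^n}
+\mu\Bigl(\Ent(P)-\sum_n\bar q_n\Ent(P_n)\Bigr)\enspace.
$$
The predictions of $\calE_n$ form a rule, so
$\E_{P_n}\ell^n\ge\Phi(P_n)$. The second sum is non-negative. The
convexity of $\Phi-\mu\Ent$ now yields $\E_Pg\ge\Phi(P)$.

Let $U\subseteq\mathbb R^Z$ consist of the functions that majorise the
loss of some rule. It is non-empty, closed by compactness, and convex
by Lemma~\ref{lem_convex} applied on each atom. If $g\notin U$, a linear
functional separates $g$ strictly from $U$. Its coefficients are
non-negative because $U$ is closed upwards. So for some distribution
$P$ we have $\E_Pg<\inf_{u\in U}\E_Pu$. This infimum equals $\Phi(P)$,
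since rules with interior predictions have finite losses and
approximate the best rule. This is a contradiction, and so $g\in U$.
\end{proof}

\begin{lemma}
\label{lem_lower}
If $0<\mu<\kappa$, then $R(N)\ge\mu\ln N$.
\end{lemma}

\begin{proof}
Take a model and $f$ with $Q_P(f)>\mu\|f\|^2$. Subtracting the mean, we
may assume $\E f=0$. Let $P_u=(1+uf)P$. The functions $w_k$ are lower
semicontinuous, so the expression in Lemma~\ref{lem_hessian} is
negative near $u=0$. Thus $\Phi(P_u)-\mu\Ent(P_u)$ is concave on some
interval $[-\varepsilon,\varepsilon]$ on which $P_u$ is strictly
positive.

Let $u^n_t=\varepsilon$ if $t\equiv n\pmod N$, and
$u^n_t=-\varepsilon$ otherwise. Nature draws $\nu$ uniformly from
$\{1,\ldots,N\}$. Given $\nu$, it draws independent points
$z_t\sim P_{u^\nu_t}$. The point $z_t$ determines the games and the
outcomes of trial $t$, and $\calE_n$ applies to $z_t$ a best rule for
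$P_{u^n_t}$. Card $k$ is an $\calF_k$-measurable function of $z_t$.
Hence, given $z_1,\ldots,z_{t-1}$, the learner's predictions on trial
$t$ form a rule.

Write $\E_t$ for the expectation given $z_1,\ldots,z_{t-1}$. The
conditional distribution of $z_t$ is $P_{\bar u}$, where
$\bar u=\E_tu^\nu_t$. By concavity,
\begin{align*}
\E_t(\ell_t-\ell^\nu_t)&\ge\Phi(P_{\bar u})-\E_t\Phi(P_{u^\nu_t})\\
&\ge\mu\bigl(\Ent(P_{\bar u})-\E_t\Ent(P_{u^\nu_t})\bigr)\enspace.
\end{align*}
The expectation of the last bracket is the mutual information
$I(\nu;z_t\mid z_1,\ldots,z_{t-1})$. By the chain rule,
$$
\E\bigl(\Loss_T(\calS)-\Loss_T(\calE_\nu)\bigr)\ge\mu\,I(\nu;z_1,\ldots,z_T)\enspace.
$$
Since $P_\varepsilon\ne P_{-\varepsilon}$, the law of large numbers
recovers $\nu$ from the infinite sequence. So the right-hand side tends
to $\mu\ln N$.
\end{proof}

Together the two lemmas determine the minimax regret.

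\begin{theorem}
\label{th_exact}
For every pack type, every relation $\preceq$, and every $N\ge2$ we
have $R(N)=\kappa\ln N$.
\end{theorem}

\begin{remark}
\label{rem_free}
Suppose that in the model used in Lemma~\ref{lem_lower} each $a_k$ lies
in the interior of $\Gamma_k$. For small $u$ the value $\Phi(P_u)$ is
then also the minimum over rules with values in $[0,1]$. In this case
the lower bound holds even if only the experts are confined to
$\Gamma_k$.
\end{remark}

To evaluate $\kappa$ we rewrite $Q_P$. The operator
$$
\Pi_kf=\E[f\mid\calF_k,\omega_k]-\E[f\mid\calF_k]=h_k(\omega_k-a_k)
$$
is an orthogonal projection. Here
$h_k=\E[f\mid\calF_k,\omega_k=1]-\E[f\mid\calF_k,\omega_k=0]$, and
$h_k=0$ where $a_k\in\{0,1\}$. Since
$\Cov(f,\omega_k\mid\calF_k)=h_kv(a_k)$, we have
\begin{equation}
\label{eq_projections}
Q_P(f)=\sum_{k=1}^K\E\left[c_k(a_k)(\Pi_kf)^2\right]\enspace.
\end{equation}
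For fixed games, the estimate $\|\Pi_kf\|\le\|f\|$ gives
\begin{equation}
\label{eq_holder}
\kappa\le\sum_{k=1}^K\frac1{\eta_k}\enspace,
\end{equation}
which is the H\"older bound of \cite{packs}. It can be improved to the
extent that the projections $\Pi_k$ are forced to point in different
directions.

\section{Packs of Different Games}
\label{sect_different}

Until Section~\ref{sect_copies} the games $\G_1,\ldots,\G_K$ are fixed
and all $2^K$ combinations of outcomes are permitted. If the advice is
seen all at once, $\kappa$ is given by an eigenvalue.

\begin{proposition}
\label{prop_eigen}
The value $\kappa_{\rm all}$ is the supremum, over
$\pi_1,\ldots,\pi_K\in(0,1)$, of the largest eigenvalue of the matrix
with the entries
$$
\sqrt{w_k(\pi_k)w_l(\pi_l)}\,\bigl(\min(r_k,r_l)-r_kr_l\bigr)\enspace,
\quad\mbox{where }r_k=r(\pi_k)\enspace.
$$
\end{proposition}

\begin{proof}
All $\calF_k$ coincide. Conditioning on an atom, we may assume that they
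are trivial. Then $\sup_fQ_P(f)/\|f\|^2$ is the largest eigenvalue of
the covariance matrix of the variables $\sqrt{w_k(\pi_k)}\,\omega_k$,
where $\pi_k=\E\omega_k$. Constant variables give zero rows and can be
ignored.

Let $C_k$ be the one of the events $\omega_k=0$ and $\omega_k=1$ that
has probability $r_k$. The covariance of $\I_{C_k}$ and $\I_{C_l}$ lies
between $-r_kr_l$ and $\min(r_k,r_l)-r_kr_l$. The second number is the
larger in absolute value, as $r_k,r_l\le1/2$. So the stated matrix
dominates the absolute values of the entries, and its largest eigenvalue
is an upper bound. The bound is attained when the $C_k$ are nested.
\end{proof}

For a general relation we group probabilities by their order of
magnitude. A {\em system of scales} is a sequence of disjoint non-empty
sets $I_1,I_2,\ldots\subseteq(0,1)$ such that $\inf_{I_j}v>0$ and every
$c_k$ vanishes outside their union. Unless stated otherwise, we use the
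{\em dyadic} scales
$$
I_j=\{\pi:2^{-j-1}<r(\pi)\le2^{-j}\}\enspace.
$$
Let $m_k(j)=\sup_{I_j}c_k$. A {\em path} is a sequence of positive
integers $j_1,\ldots,j_K$ such that $k\preceq l$ implies $j_k\ge j_l$.
The {\em weight} of the pack is
$$
M=\sup_{\rm paths}\sum_{k=1}^Km_k(j_k)\enspace.
$$
For the three special relations the paths are the constant, the
non-increasing, and all sequences, respectively.

Suppose that $j_k\le j^*$ are given only for $k$ in a subset $J$ and
satisfy the path condition there. By transitivity they extend to a
path, namely
\begin{equation}
\label{eq_extend}
j_l=\min\bigl(\{j^*\}\cup\{j_k:k\in J,\ k\preceq l\}\bigr)\enspace.
\end{equation}

\subsection{A Lower Bound}

Events of very different probabilities cannot be strongly correlated.
However, nature can ask about the same rare event several times. Between
the questions it lets the advice disclose evidence that makes the event
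more probable. The next lemma makes this precise.

\begin{lemma}
\label{lem_construction}
Let $\pi_k$ be interior points of $\Gamma_k$ and $r_k=r(\pi_k)$. Let
$q_k\in(0,1/2]$ satisfy $q_k\le q_l$ whenever $k\preceq l$. Then
$$
\kappa\ge\sum_{k:\,q_k\le r_k}c_k(\pi_k)(1-r_k)\frac{q_k}{r_k}\enspace.
$$
\end{lemma}

\begin{proof}
Take $[0,1)$ with the Lebesgue measure. Only finitely many intervals
will be used, so the model is in effect finite. Let $\delta=\min_kq_k$,
$A=[0,\delta)$, and $B_k=[0,\delta/q_k)$. Let $\calF_l$ be generated by
the sets $B_k$, $k\preceq l$. They all contain $B_l$, so $B_l$ is an
atom of $\calF_l$. Moreover, $P(A\mid B_l)=q_l$.

The atoms of $\calF_k$ are intervals. Let $C_k$ consist of the leftmost
fraction $r_k$ of each of them. Put $\omega_k=\I_{C_k}$ if
$\pi_k\le1/2$, and $\omega_k=1-\I_{C_k}$ otherwise. Then $a_k=\pi_k$
everywhere.

Take $f=\I_A$, so that $\|f\|^2=\delta$. If $q_k\le r_k$, then
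$A\subseteq C_k$ and $|\Cov(f,\omega_k\mid B_k)|=q_k(1-r_k)$. The atom
$B_k$ thus contributes
$$
\frac\delta{q_k}\,w_k(\pi_k)\,q_k^2(1-r_k)^2
=\delta\,c_k(\pi_k)(1-r_k)\frac{q_k}{r_k}
$$
to $Q_P(f)$. All other contributions are non-negative.
\end{proof}

\subsection{An Upper Bound}

We now show that nature has no comparable device in the opposite
direction. A question about a rare event is almost orthogonal to every
question about a common event whose card it can see. For a system of
scales put $\rho_{jj}=1$,
$$
\rho_{ij}=\rho_{ji}=\min\left(1,\sqrt{\frac{\sup_{I_j}v}{\inf_{I_i}v}}\right)
\quad(i<j)\enspace,\qquad\Lambda=\sup_i\sum_j\rho_{ij}\enspace.
$$
On the dyadic scale $I_j$ we have $\frac382^{-j}\le v\le2^{-j}$. So for
the dyadic system
\begin{equation}
\label{eq_nine}
\Lambda\le3+2\sqrt{8/3}\sum_{d\ge2}2^{-d/2}<9\enspace.
\end{equation}
The following argument is of the Cotlar--Stein type.

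\begin{lemma}
\label{lem_orthogonal}
In a model, let $E_{k,j}\in\calF_k$ be events such that
\begin{itemize}
\item[(a)] $a_k\in I_j$ on $E_{k,j}$;
\item[(b)] for each $j$ the events $E_{1,j},\ldots,E_{K,j}$ are disjoint;
\item[(c)] if $i<j$ and $E_{k,i}$ intersects $E_{l,j}$, then $k\preceq l$.
\end{itemize}
Then $\sum_{k,j}\E[\I_{E_{k,j}}(\Pi_kf)^2]\le\Lambda\|f\|^2$ for every
$f$.
\end{lemma}

\begin{proof}
Put
$$
g_j=\sum_k\I_{E_{k,j}}h_k(\omega_k-a_k)\enspace,\qquad
G_j=\sum_k\I_{E_{k,j}}|h_k|\sqrt{v(a_k)}\enspace.
$$
Only finitely many of these are non-zero. Each map
$f\mapsto\I_{E_{k,j}}\Pi_kf$ is an orthogonal projection. By (b),
$\|G_j\|^2=\|g_j\|^2=\E fg_j$, and the sum to be estimated is
$\sigma=\sum_j\|g_j\|^2$.

Let $i<j$. By (c), only pairs $k\preceq l$ contribute to $g_ig_j$. For
such a pair we condition on $\calF_l\supseteq\calF_k$ and get
$$
\E g_ig_j=\sum_{k\preceq l}\E\left[\I_{E_{k,i}}\I_{E_{l,j}}h_kh_l
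\Cov(\omega_k,\omega_l\mid\calF_l)\right]\enspace.
$$
The covariance is $v(a_l)$ times a difference of two conditional
probabilities of $\omega_k=1$. By (a), on $E_{k,i}\cap E_{l,j}$ its
absolute value is at most
$$
v(a_l)\le\sqrt{\frac{\sup_{I_j}v}{\inf_{I_i}v}}\sqrt{v(a_k)v(a_l)}\enspace.
$$
Applying the Cauchy--Schwarz inequality to $\E G_iG_j$, and also
directly to $\E g_ig_j$, we obtain
$|\E g_ig_j|\le\rho_{ij}\|g_i\|\|g_j\|$. Hence
$\|\sum_jg_j\|^2\le\Lambda\sigma$. Finally,
$\sigma=\E[f\sum_jg_j]\le\|f\|\sqrt{\Lambda\sigma}$.
\end{proof}

We will apply Dilworth's theorem \cite{dilworth} in its weighted form.
Let the elements of a finite partially ordered set have non-negative
weights, and let every antichain weigh at most $M$. Then the chains $C$
can be given coefficients $y_C\ge0$ with $\sum_Cy_C\le M$ so that
$\sum_{C\ni e}y_C$ is at least the weight of $e$ for every element $e$.
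(For integer weights, replace each element by that many incomparable
copies. The general case follows by scaling and taking a limit.)

\begin{lemma}
\label{lem_chains}
For every system of scales with $\Lambda<\infty$ we have
$\kappa\le\Lambda M$.
\end{lemma}

\begin{proof}
Assume $M<\infty$ and fix a model. The $a_k$ take finitely many values,
so they meet only scales with $j\le j^*$ for some $j^*$. Order the pairs
$(k,j)$, $j\le j^*$, by letting $(k,i)$ precede $(l,j)$ if $k\preceq l$
and $i<j$.

An antichain has at most one pair $(k,j_k)$ for each $k$, and its pairs
satisfy the path condition. By (\ref{eq_extend}), its weight
$\sum m_k(j_k)$ is at most $M$. For a chain $C$, let
$E_{k,j}=\{a_k\in I_j\}$ if $(k,j)\in C$ and $E_{k,j}=\varnothing$
otherwise. These events satisfy (a)--(c). By (\ref{eq_projections}),
Dilworth's theorem, and Lemma~\ref{lem_orthogonal},
$$
Q_P(f)\le\sum_Cy_C\sum_{(k,j)\in C}\E\left[\I_{\{a_k\in I_j\}}(\Pi_kf)^2\right]
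\le\Lambda M\|f\|^2\enspace.
$$
\end{proof}

We can now state the main result on packs of different games.

\begin{theorem}
\label{th_paths}
For all games $\G_1,\ldots,\G_K$, every relation $\preceq$, and every
$N\ge2$, the dyadic weight $M$ of the pack satisfies
$$
\frac14M\ln N\le R(N)\le9M\ln N\enspace.
$$
The lower bound also holds for learners that may predict outside
$\Gamma_k$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th_exact} it suffices to estimate $\kappa$. The upper
bound follows from Lemma~\ref{lem_chains} and (\ref{eq_nine}).

For the lower bound, take a path and put $q_k=2^{-j_k-1}$. If
$m_k(j_k)>0$, choose $\pi_k\in I_{j_k}$ with $c_k(\pi_k)$ positive and
arbitrarily close to $m_k(j_k)$. This point is interior to $\Gamma_k$,
and it satisfies $q_k\le r_k$ and $(1-r_k)q_k/r_k\ge1/4$. For the other
$k$ choose any interior point. Now apply Lemma~\ref{lem_construction}
and Remark~\ref{rem_free}.
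\end{proof}

\subsection{The Order of the Items}

When the scales are far apart, both constants tend to $1$. Fix $b\ge2$
and positive integers $d_1,\ldots,d_K$, the {\em grades} of the items.
Let every item have the logarithmic loss, and let
$$
\Gamma_k=\left[\tfrac12b^{-d_k},\,b^{-d_k}\right]\enspace.
$$
Each of these games has $\eta_k=1$, so (\ref{eq_holder}) gives the bound
$K\ln N$. Let $L$ be the largest size of a set of items within which
$k\preceq l$ implies $d_k\ge d_l$.

\begin{theorem}
\label{th_order}
For this pack and every $N\ge2$,
$$
\left(1-\frac1b\right)L\ln N\le R(N)\le
\left(1+\frac4{\sqrt b-1}\right)L\ln N\enspace.
$$
The lower bound also holds for learners that may predict outside
$\Gamma_k$.
\end{theorem}

\begin{proof}
Use the scales $I_j=(b^{-j}/2,b^{-j})$. Then $m_k(j)$ is $1$ for $j=d_k$
and $0$ otherwise, so $M=L$ by (\ref{eq_extend}). On $I_j$ we have
$b^{-j}/4\le v\le b^{-j}$. Hence $\rho_{ij}\le2b^{-|i-j|/2}$ and
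$\Lambda\le1+4/(\sqrt b-1)$. Lemma~\ref{lem_chains} gives the upper
bound.

For the lower bound, take a path with $j_k=d_k$ for $L$ items. Apply
Lemma~\ref{lem_construction} with $\pi_k=\frac34b^{-d_k}$ and
$q_k=\frac34b^{-j_k}$. Each of the $L$ items contributes
$1-\pi_k\ge1-1/b$, and Remark~\ref{rem_free} applies.
\end{proof}

\begin{corollary}
Let the grades be a permutation of $1,\ldots,K$, and let $b\to\infty$.
Up to a factor $1+o(1)$, uniform in $K$, $N$, and the permutation, the
minimax regret is $\ln N$ if the advice is seen all at once and $K\ln N$
if it is seen in isolation. If it is seen one by one, the minimax regret
is $L\ln N$, where $L$ is the length of the longest decreasing
subsequence of the grades.
\end{corollary}

Decreasing grades mean increasing forecasts. Thus merely reversing a
pack can change the one-by-one regret from about $\ln N$ to about
$K\ln N$. For a uniformly random permutation, drawn once and used on all
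trials, $L/\sqrt K\to2$ in probability as $K\to\infty$
\cite{logan,vershik}.

\begin{remark}
These examples need long horizons. By predicting $b^{-d_k}$ on item $k$,
the learner loses at most $-\ln(1-b^{-d_k})$ per trial to any expert. So
the item matters only when $T$ is of order $b^{d_k}$ or more. With $K$
distinct grades, the full gap takes a number of trials exponential in
$K$.
\end{remark}

\subsection{Parallel Copies}
\label{sect_copies}

So far the ranges of the advice have been known in advance. We now
remove this assumption for the one-by-one protocol. All weights in this
section refer to that protocol and to the dyadic scales. First we let
nature choose the games.

\begin{lemma}
\label{lem_adaptive}
If every sequence of games occurring in $\calP$ has weight at most $B$,
then $\kappa_{\rm one}\le9B$.
\end{lemma}

\begin{proof}
Fix a model. Put $W_0(j)=0$ and
$$
W_k(j)=\sup\Bigl\{\sum_{i=1}^km_i(j_i):j_1\ge\ldots\ge j_k\ge j\Bigr\}\enspace.
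$$
This variable is $\calF_k$-measurable, non-increasing in $j$, and at
most $B$. It satisfies $W_k(j)\ge W_{k-1}(j)+m_k(j)$. For $u\in[0,B)$
let
$$
E_{k,j}(u)=\{a_k\in I_j,\ W_{k-1}(j)\le u<W_k(j)\}\enspace.
$$
Conditions (a) and (b) of Lemma~\ref{lem_orthogonal} are immediate. If
$i<j$, then on $E_{k,i}(u)\cap E_{l,j}(u)$ we have
$W_{k-1}(i)\le u<W_l(j)\le W_l(i)$. This forces $k\le l$, which is (c).

On the event $a_k\in I_j$ we have
$\int_0^B\I_{E_{k,j}(u)}\,du\ge m_k(j)\ge c_k(a_k)$. Integrating the
inequality of Lemma~\ref{lem_orthogonal} over $u$ therefore gives
$Q_P(f)\le9B\|f\|^2$.
\end{proof}

Return to the setting of \cite{packs}. There is a single game with
$\Gamma=[0,1]$ and $\eta>0$, and neither the advice nor the outcomes are
restricted.

Call an item {\em idle} if $w$ vanishes strictly between the least and
the greatest of the experts' predictions. By (\ref{eq_derivative}), all
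experts suffer the same loss on an idle item. Attach the trivial game to
each idle item. To any other item attach the given loss function with
$\Gamma_k=[\min_n\gamma^n_k,\max_n\gamma^n_k]$. The weight of the
resulting sequence of games is the {\em observed weight} of the pack. It
never exceeds $K/\eta$.

\begin{theorem}
\label{th_copies}
There is a strategy $\calS$ that sees the advice one by one and
satisfies
$$
\Loss_T(\calS)\le\Loss_T(\calE_n)+36M_T\ln\frac1{p^n}
$$
for all $T$, $n$, outcomes, and advice. Here $M_T$ is the largest
observed weight among the first $T$ packs.
\end{theorem}

\begin{proof}
For each integer $i$, consider the pack type consisting of all sequences
of games of weight at most $2^i$, with arbitrary outcomes. Keep a copy
of the AA for this type with $\mu=9\cdot2^i$. Lemmas~\ref{lem_upper}
and~\ref{lem_adaptive} show that this is possible.

On an idle item, follow $\calE_1$. For any other item $k$, the weight
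$W_k(1)$ of the first $k$ items is positive and known to the learner.
Give the item to the copy $i$ with $2^{i-1}<W_k(1)\le2^i$. Each copy
sees the trivial game in place of the items it is not given.

The packs seen by copy $i$ have weight at most $2^i$, so (\ref{eq_AA})
holds on its items. The copies used up to trial $T$ satisfy
$2^{i-1}<M_T$, so their values $2^i$ sum to at most $4M_T$. Adding the
bounds completes the proof.
\end{proof}

If the advice stays in fixed intervals $\Gamma_1,\ldots,\Gamma_K$ of
weight $M$, then $M_T\le M$. By Theorem~\ref{th_paths}, this one
strategy with the uniform prior is therefore optimal up to an absolute
constant for all choices of the intervals at once.

\section{Packs with Few Positive Outcomes}
\label{sect_sparse}

In this section all items have the same game, with $\Gamma=[0,1]$,
curvature $c$, and $\eta>0$. The only restriction is that
$\omega_1+\ldots+\omega_K\le s$, where $s$ is an integer and
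$1\le s\le K/2$. The experts' predictions need not respect this
restriction in any way.

The upper bound rests on a martingale inequality. Its proof extends the
classical second-moment estimate for the distance between a martingale
and its running extremum (cf.~\cite{dubins}) to the $s$ lowest of
several levels.

\begin{lemma}
\label{lem_sparse}
If $\calF_1\subseteq\ldots\subseteq\calF_K$ and $\sum_k\omega_k\le s$,
then $\sum_{k=1}^K\|\Pi_kf\|^2\le2s\|f\|^2$ for every $f$.
\end{lemma}

\begin{proof}
Write $y_+=\max(y,0)$. Since $\|\Pi_kf\|^2=\E[v(a_k)h_k^2]$, it suffices
to prove
\begin{equation}
\label{eq_onesided}
\sum_{k=1}^K\E\left[v(a_k)(h_k)_+^2\right]\le s\|f\|^2
\end{equation}
and to add the same inequality for $-f$.

Let $f_k=\E[f\mid\calF_k]$, $f_{K+1}=f$, and $\xi_k=f_k-a_kh_k$. Where
$0<a_k<1$, the conditional mean of $f-\xi_k$ given $\calF_k$ and
$\omega_k=1$ is $h_k$. Jensen's inequality gives
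\begin{equation}
\label{eq_level}
\E\left[\omega_k(f-\xi_k)_+^2\mid\calF_k\right]-(f_k-\xi_k)_+^2
\ge(a_k-a_k^2)(h_k)_+^2\enspace.
\end{equation}
This also holds where $a_k\in\{0,1\}$, since there $h_k=0$.

Let $V_k(y)$ be the sum of $(y-\xi_i)_+^2$ over the $\min(s,k)$ smallest
of $\xi_1,\ldots,\xi_k$, and let $V_0=0$. The terms of this sum are
selected in an $\calF_k$-measurable way that does not depend on $y$. For
every $y$, the value $V_k(y)$ is the largest sum of at most $s$ of the
numbers $(y-\xi_i)_+^2$, $i\le k$. Therefore
$$
V_k(f_k)\le V_{k-1}(f_k)+(f_k-\xi_k)_+^2\quad\mbox{and}\quad
\sum_{k=1}^K\omega_k(f-\xi_k)_+^2\le V_K(f)\enspace.
$$
Apply the inequality $(y+d)_+^2\le y_+^2+2y_+d+d^2$ to each term of
$V_k$, with $d=f_{k+1}-f_k$. As $\E[d\mid\calF_k]=0$, we get
$$
\E V_k(f_{k+1})\le\E V_k(f_k)+s\|f_{k+1}-f_k\|^2\enspace.
$$
The martingale increments are orthogonal, so these inequalities combine
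to give
$$
\sum_{k=1}^K\E\left[\omega_k(f-\xi_k)_+^2\right]\le\E V_K(f_{K+1})\le
\sum_{k=1}^K\E(f_k-\xi_k)_+^2+s\|f\|^2\enspace.
$$
Together with (\ref{eq_level}), this proves (\ref{eq_onesided}).
\end{proof}

\begin{theorem}
\label{th_sparse}
For packs with at most $s$ positive outcomes,
$$
2s\,c(1/2)\le\kappa_{\rm all}\le\kappa_{\rm one}\le\frac{2s}\eta
\quad\mbox{and}\quad
K\sup_{0<\pi<1}\pi c(\pi)\le\kappa_{\rm iso}\le\frac K\eta\enspace.
$$
\end{theorem}

\begin{proof}
The upper bounds follow from (\ref{eq_projections}) with
Lemma~\ref{lem_sparse}, and from (\ref{eq_holder}).

For the first lower bound, let $Z$ consist of two equally likely outcome
vectors, each with $s$ ones, in disjoint positions. Let the algebras be
trivial and let $f=\pm1$ distinguish the two vectors. Then $2s$ items
have $a_k=1/2$ and $\Pi_kf=f$.

For the second, let $Z=\{0,1,\ldots,K\}$, $\omega_k=\I_{\{k\}}$, and
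$P(k)=P(0)\pi/(1-\pi)$ for $k\ge1$. Let $\calF_k$ be generated by the set
$\{0,k\}$, and let $f=\I_{\{0\}}$, so that $\|f\|^2=P(0)$. The atom
$\{0,k\}$ has probability $P(0)/(1-\pi)$. On it $a_k=\pi$ and
$\Cov(f,\omega_k\mid\calF_k)=-v(\pi)$. Hence each item contributes
$P(0)\pi c(\pi)$ to $Q_P(f)$.
\end{proof}

The logarithmic loss has $c=1$ and the square loss has $c=2v$.
Theorem~\ref{th_exact} turns these into the following values.

\begin{corollary}
Let $N\ge2$. If the advice is seen all at once or one by one, the
minimax regret is exactly $2s\ln N$ for the logarithmic loss and exactly
$s\ln N$ for the square loss. If it is seen in isolation, the minimax
regret is exactly $K\ln N$ for the logarithmic loss and at least
$\frac8{27}K\ln N$ for the square loss, even when $s=1$.
\end{corollary}

\begin{remark}
For the square loss and $s=1$ we recover the constant of the Brier game
\cite{brier}. The corollary shows that the same constant is attainable
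when the learner must commit to its forecast for each class before
seeing the advice on the later classes. Its forecasts are then not
required to sum to $1$.
\end{remark}

\section{Conclusion}

The factor $K$ of \cite{packs} is the price of two things: the delay of
the outcomes, and predicting every item without regard to the advice on
the others. When a pack can consist of copies, the delay alone forces
it. In our examples it can be reduced to a constant, but only by a
learner that reads the advice on other items. With few positive
outcomes it is enough to read the advice on the earlier items. With
items of different grades, the value of that advice depends on their
order.

The results are limited to binary outcomes and smooth proper losses. The
predictions in Lemma~\ref{lem_upper} are obtained by compactness, and we
do not know how to compute them efficiently in the one-by-one protocol.
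The best constants in Theorem~\ref{th_paths} also remain open.

\end{document}
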